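\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Set}[1]{\mathbb{#1}}
\newcommand{\bt}{\mathbf{t}}
\allowdisplaybreaks

\title{Logit loading over all acyclic paths and the complexity of stochastic user equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for logit stochastic user equilibrium (SUE) in which travelers choose among \emph{all} acyclic paths of a directed network. It finds the equilibrium flows to within a fraction $\epsilon$ of total demand, for any continuous non-decreasing link cost functions. Its running time is polynomial in the network size and $1/\epsilon$ whenever no round trip has negative expected perceived cost at equilibrium. This is the logit counterpart of the absence of negative cycles in shortest path problems, and it is weaker than the spectral condition used by models that allow cyclic paths. On an arbitrary network, the running time grows linearly with a single number that measures how far the condition fails. The main ingredient is a sampling version of Dial's forward pass, which can also be used in the method of successive averages. We then prove matching hardness results. On two-way networks of maximum degree $\Delta$, the problem is polynomial if the dispersion parameter times each link cost is at least $\ln(\Delta-1)$, and NP-hard for every smaller constant. On street grids, the threshold is the logarithm of the connective constant of the square lattice. Polynomial dependence on $1/\epsilon$ is necessary under the exponential time hypothesis.
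\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms for logit stochastic user equilibrium (SUE) repeatedly divide the demand of each origin-destination (OD) pair among its paths, so they must first specify which paths are available. The choice that excludes loops and nothing else is the set of all acyclic paths. This set is exponentially large, and since \citet{dial1971} it has been replaced in computations by an enumerated list, by the paths of an acyclic subnetwork, or by all walks including cyclic ones. In this paper, we show that SUE over all acyclic paths can be approximated in polynomial time under a natural condition on the costs. For two standard families of networks, we also locate the exact point at which the problem becomes NP-hard.

Our starting point is the work of \citet{bagchi2026}. From the spectrum of the Jacobian of the logit mapping, they derive linearly and quadratically convergent algorithms, and they reach relative gaps of $10^{-10}$ on regional networks. Their algorithms store every path, and their experiments use at most 20 paths per OD pair. A small gap therefore certifies the equilibrium of the listed paths, and leaves open the error caused by the list. That error can approach the entire demand. In the example of Appendix~\ref{app:example}, a route with a true share below $0.2\%$ receives more than $96\%$ under each of the three usual replacements.

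The difficulty of the full problem turns out to depend on round trips. Let $Z_{uv}$ be the sum of $e^{-\theta c}$ over the costs $c$ of all acyclic paths from node $u$ to node $v$, where $\theta$ is the dispersion parameter. The expected perceived cost of this trip is $-\theta^{-1}\ln Z_{uv}$. We call $\beta=\max_{u,v}Z_{uv}Z_{vu}$ the \emph{round-trip factor}. It equals one exactly when no trip out and back has negative expected perceived cost. Shortest acyclic paths are easy to find when there are no negative cycles, and we prove the corresponding statement for logit loading.

The loading algorithm extends paths from the origin one link at a time, discards those that revisit a node, and resamples a fixed number of the survivors at each node. The danger is that a path which is rare at one node may be essential later. We show by splicing paths that no partial path can gain in importance by more than a factor $n\beta$, where $n$ is the number of nodes. Polynomially many samples then suffice.

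We use this loading in two ways. First, we prove an error bound for the method of successive averages (MSA). Second, we combine it with cutting planes to obtain our main result, Theorem~\ref{thm:main}. On every network with $m$ links, SUE can be found to within a fraction $\epsilon$ of total demand with
\[
\beta\,\epsilon^{-4}\operatorname{poly}(m)
\]
operations, up to logarithmic factors. Here $\beta$ is evaluated at the equilibrium costs and need not be known. Demands and capacities otherwise enter only through the logarithm of the largest possible link cost. We show that, under a standard complexity assumption, the dependence on $\beta$ and on $1/\epsilon$ must be polynomial. These are complexity results: the polynomials have high degree, and we report no experiments.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:background} defines the model. Section~\ref{sec:loading} presents and analyzes the loading algorithm. Section~\ref{sec:msa} treats MSA, and Section~\ref{sec:poly} gives the polynomial-time method. Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:conc} lists open questions.

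\section{Literature review}\label{sec:lit}

SUE was introduced by \citet{daganzo1977}. \citet{fisk1980} expressed the logit case as a convex program over a finite path set, and \citet{sheffi1982} proposed MSA. Path-based algorithms either fix the paths beforehand \citep{bagchi2026} or generate them as they run \citep{damberg1996}. Complete enumeration is limited to small networks. \citet{nagae2026} counts 1,632,820 acyclic paths on Sioux Falls, which has 24 nodes. On Chicago Regional, he finds an average of more than 10,000 paths within $1\%$ of the minimum cost per sampled OD pair.

Methods that avoid enumeration change the path set so that choices become Markovian. \citet{dial1971} keeps only links that lead away from the origin. \citet{bell1995} and \citet{akamatsu1996} admit all walks, an approach developed further by \citet{nesterov2007}, \citet{baillon2008} and \citet{fosgerau2013}. The sum over all walks converges only when the matrix of link weights has spectral radius below one. Even then the model assigns flow to loops, and \citet{li2026} report substantial cyclic flows on two benchmark networks. \citet{flotterod2013} sample acyclic paths with a Metropolis-Hastings chain that has the right limiting distribution, but give no polynomial bound on its mixing time.

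Counting acyclic paths exactly is \#P-complete \citep{valiant1979}. Approximation is also hard in general, by the method of \citet{jerrum1986}, who replace each link by a subnetwork that multiplies the number of routes. Our threshold reductions use that method with subnetworks that work arbitrarily close to the critical cost. On the positive side, \citet{roberts2007} give importance sampling estimators without a worst-case guarantee. \citet{randall2000} sample self-avoiding walks on lattices in time that is polynomial under an unproved conjecture, and \citet{pegden2023} sample nearly shortest paths in the square lattice. We know of no earlier polynomial-time approximation of logit loading over all acyclic paths on general networks, even when the spectral radius is below one. Our threshold theorem is of the kind proved for independent sets by \citet{weitz2006} and \citet{sly2010}.

The sampling scheme belongs to a familiar family. It is close to the stratified tree sampling of \citet{chen1992} and to chain-growth methods for polymers \citep{grassberger1997}. The martingale used to analyze it is standard for particle methods \citep{delmoral2004}, and \citet{arenas2021} keep samples at each state to count the words accepted by an automaton. Our contribution is the bound on the error in terms of round trips, and its consequences for equilibrium.

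\section{Background}\label{sec:background}

We write sets in outlined letters and vectors and matrices in bold, with $\mb 1$ the all-ones vector. The network is a directed graph with $n$ nodes and $m\ge2$ links. It has no self-loops, isolated nodes or parallel links (parallel links can be subdivided). A path is \emph{acyclic} if it repeats no node. The set of all acyclic paths from $u$ to $v$ is $\Set P_{uv}$, and $\Set P_{uu}$ contains only the path with no links. The demand $d_{uv}\ge0$ is positive only if $u\ne v$ and $\Set P_{uv}\neq\emptyset$. The total demand is $d>0$.

For link costs $\bt\in\mathbb R^m$, let $c_i(\bt)$ be the sum of the costs on path $i$. For $\theta>0$ and $i\in\Set P_{uv}$, define
\[
\omega_i(\bt)=e^{-\theta c_i(\bt)},\qquad Z_{uv}(\bt)=\sum_{i'\in\Set P_{uv}}\omega_{i'}(\bt),\qquad p_i(\bt)=\frac{\omega_i(\bt)}{Z_{uv}(\bt)},\qquad h_i(\bt)=d_{uv}\,p_i(\bt).
\]
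We call $\omega_i$ the weight of the path. Let $\mb x_{uv}(\bt)\in[0,1]^m$ list the probabilities that a path drawn from $\Set P_{uv}$ according to $p$ uses each link. The link flows of $\mb h(\bt)$ are $\mb y(\bt)=\sum_{u,v}d_{uv}\mb x_{uv}(\bt)$. Sums weighted by demand always run over pairs with $d_{uv}>0$, and we omit $\bt$ when it is clear.

Link $l$ has a continuous non-decreasing cost function $\tau_l:[0,d]\to[0,T]$. We enlarge $T$ if needed so that $\theta T\ge\ln n$, and write $\mathcal T(\mb a)=(\tau_l(a_l))_l$. The SUE is given by
\[
\hat{\mb h}=\mb h(\hat\bt),\qquad \hat{\mb a}=\mb y(\hat\bt),\qquad \hat\bt=\mathcal T(\hat{\mb a}).
\]
It exists and is unique \citep{fisk1980}.

We measure distance from equilibrium by the relative entropy of $\hat{\mb h}/d$ with respect to $\mb h(\bt)/d$. With $\zeta(\bt)=\sum_{u,v}(d_{uv}/d)\ln Z_{uv}(\bt)$, substituting the logit formula gives
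\begin{equation}\label{eq:kappa}
\kappa(\bt):=\sum_i\frac{\hat h_i}{d}\ln\frac{p_i(\hat\bt)}{p_i(\bt)}=\zeta(\bt)-\zeta(\hat\bt)+\frac\theta d\,\hat{\mb a}^\top(\bt-\hat\bt).
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\|\mb h(\bt)-\hat{\mb h}\|_1\le d\sqrt{2\kappa(\bt)},\qquad \|\mb y(\bt)-\hat{\mb a}\|_\infty\le d\sqrt{\kappa(\bt)/2}.
\end{equation}

Our running times count operations on real numbers: arithmetic, comparisons, exponentials, logarithms and uniform random draws. Evaluating $\tau_l$, its integral or its generalized inverse also counts as one operation. All three have closed forms for the usual polynomial (BPR) cost functions.

\section{Logit loading over all acyclic paths}\label{sec:loading}

We first study the round-trip factor in Section~\ref{subsec:round}. Section~\ref{subsec:alg} then presents the loading algorithm, and Section~\ref{subsec:accurate} puts its guarantee in the form needed for equilibrium computations.

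\subsection{The round-trip factor}\label{subsec:round}

\begin{dfn}
The round-trip factor is $\beta(\bt)=\max_{u,v}Z_{uv}(\bt)Z_{vu}(\bt)$. We also write $\gamma(\bt)=\max_u\sum_wZ_{uw}(\bt)Z_{wu}(\bt)$.
\end{dfn}

Since $Z_{uu}=1$, we have $1\le\beta\le\gamma\le n\beta$. In the theory of self-avoiding walks, $\gamma$ is known as the bubble diagram \citep{madras1993}. Joining two acyclic paths need not give an acyclic path, but $\gamma$ limits the weight lost for this reason.

\begin{lem}\label{lem:splice}
For all nodes $o,u,v$, we have $Z_{ou}Z_{uv}\le\gamma Z_{ov}$.
\end{lem}
\begin{proof}
Let $i\in\Set P_{ou}$ and $i'\in\Set P_{uv}$. Let $w$ be the first node of $i$ that lies on $i'$; it exists because $u$ lies on both. Following $i$ from $o$ to $w$ and then $i'$ from $w$ to $v$ gives a path in $\Set P_{ov}$, since no node of $i$ before $w$ is on $i'$. The unused parts of $i$ and $i'$ belong to $\Set P_{wu}$ and $\Set P_{uw}$. The node $w$ and these three paths determine $(i,i')$, and their weights multiply to $\omega_i\omega_{i'}$. Hence $Z_{ou}Z_{uv}\le Z_{ov}\sum_wZ_{wu}Z_{uw}$.
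\end{proof}

\begin{lem}\label{lem:beta}
The function $\ln\beta$ is convex and non-increasing in each link cost. For $\bt\ge\mb0$ and $s\ge0$, it satisfies $\ln\beta(\bt)\le2m$ and $\ln\beta(\bt)\le\ln\beta(\bt+s\mb1)+2n\theta s$.
\end{lem}
\begin{proof}
Each finite $\ln Z_{uv}$ is the logarithm of a sum of exponentials of non-increasing linear functions. It is therefore convex and non-increasing, and sums and maxima preserve both properties. The two inequalities hold because $|\Set P_{uv}|\le2^m$ and every acyclic path has fewer than $n$ links.
\end{proof}

We next give conditions under which $\beta$ is small. Let $\mb W$ have entry $e^{-\theta t_l}$ in position $(u,v)$ if $l=(u,v)$ is a link, and zero otherwise, and let $\rho$ be its spectral radius. Two nodes are \emph{neighbors} if a link joins them in either direction. The \emph{connective constant} of the square lattice is $\mu=\lim_kC_k^{1/k}\approx2.64$, where $C_k$ counts the acyclic lattice paths with $k$ links from a fixed node \citep{madras1993}.

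\begin{prp}\label{prp:small}
The round-trip factor has the following bounds.
\begin{enumerate}
\item If $\rho\le1$, then $\beta=1$. In particular, $\beta=1$ if $\theta t_l\ge\ln n$ for all $l$.
\item If each node has at most $\Delta\ge3$ neighbors and $\theta t_l\ge\ln(\Delta-1)$ for all $l$, then $\beta\le9/4$.
\item If the network is a subgraph of the square lattice and $\theta t_l\ge\alpha>\ln\mu$ for all $l$, then $\beta$ is bounded by a function of $\alpha$ alone.
\end{enumerate}
\end{prp}
\begin{proof}
For part 1, fix $u\ne v$ and concatenate $k$ round trips, each made of a path in $\Set P_{uv}$ and a path in $\Set P_{vu}$. The pieces can be recovered by cutting the walk at its first arrival at $v$, its next arrival at $u$, and so on. A diagonal entry of a non-negative matrix is at most its spectral radius, so
\[
(Z_{uv}Z_{vu})^k\le\sum_{j=1}^{2nk}(\mb W^j)_{uu}\le2nk.
\]
Letting $k\to\infty$ gives $Z_{uv}Z_{vu}\le1$. If all $\theta t_l\ge\ln n$, the row sums of $\mb W$ are at most one, and so is $\rho$.

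For part 2, take an acyclic path with at least one link. We claim that its acyclic continuations to $v$ have total weight at most one. This is clear if the path contains $v$. Otherwise it has at most $\Delta-1$ one-link extensions, each by a link of weight at most $1/(\Delta-1)$, and the claim follows by backward induction on length. Hence $Z_{uv}\le\Delta/(\Delta-1)\le3/2$.

For part 3, $Z_{uv}\le\sum_kC_ke^{-\alpha k}<\infty$.
\end{proof}

Parts 2 and 3 include networks on which the sum over all walks diverges. On a large grid with $\theta t_l=\alpha$ for all links, $\rho$ is close to $4e^{-\alpha}$. It exceeds one for $\alpha<\ln4\approx1.39$, whereas $\beta$ is bounded for every $\alpha>\ln\mu\approx0.97$.

\subsection{A sampling version of Dial's forward pass}\label{subsec:alg}

Algorithm~\ref{alg:load}, which we call \texttt{Load}, handles all destinations of one origin together. In round $k$ it stores $N$ paths with $k$ links at every node it reaches. Resampling preserves the total weight at each node.

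\begin{algorithm}[ht]
\caption{Loading over all acyclic paths (\texttt{Load})}\label{alg:load}
\begin{algorithmic}[1]
\State \textbf{Input:} link costs $\bt$, origin $o$, sample size $N$
\State In round $0$, store the path with no links at $o$, with sample weight $1$.
\For{$k=1,\dots,n-1$ and each node $v$}
\For{each link $l=(u,v)$ and each path $i$ stored at $u$ in round $k-1$ that avoids $v$}
\State Create a candidate by appending $l$ to $i$, with $e^{-\theta t_l}$ times the sample weight of $i$.
\EndFor
\State $z_{kv}\gets$ total sample weight of these candidates
\If{$z_{kv}>0$}
\State Draw $N$ candidates independently, with probabilities proportional to their sample weights.
\State Store each draw at $v$ with sample weight $z_{kv}/N$.
\EndIf
\EndFor
\State \textbf{Return:} the paths stored in all rounds, with their sample weights
\end{algorithmic}
\end{algorithm}

Let $\tilde\omega_i$ be the total sample weight of the stored copies of path $i$. We define $\tilde Z_{ov}$, $\tilde p_i$, $\tilde{\mb x}_{ov}$, $\tilde{\mb h}$ and $\tilde{\mb y}$ as in Section~\ref{sec:background}, with $\tilde\omega$ in place of $\omega$. If the fewest links on a path from $o$ to $v$ is $k\ge1$, then $z_{kv}>0$ by induction on $k$, since a path with $k-1$ links cannot contain $v$. Thus $\tilde Z_{ov}>0$ whenever $v$ is reachable, and $\tilde{\mb h}$ is always a feasible flow on acyclic paths.

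Each round has at most $mN$ candidates. If every stored path keeps a pointer to its parent and holds its nodes in a persistent search tree, \texttt{Load} takes $O(nmN\log(nN))$ operations. One backward pass over the pointers gives the link flows.

For a function $f$ on $\Set P_{ov}$, write $\omega(f)=\sum_i\omega_if(i)$, and likewise $\tilde\omega(f)$, $p(f)$ and $\tilde p(f)$. We use the inequality of \citet{freedman1975}: if a martingale $S_j$ starts at zero, has increments bounded by $R$ in absolute value, and has conditional variances summing to at most $V$, then for $x>0$,
\begin{equation}\label{eq:freedman}
\Pr\Big[\max_j|S_j|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2(V+Rx)}\Big).
\end{equation}

\begin{thm}[Accuracy of \texttt{Load}]\label{thm:load}
For every function $f$ on $\Set P_{ov}$, the expectation of $\tilde\omega(f)$ is $\omega(f)$. Moreover, fix $\eta\in(0,1]$ and $q$ functions $f:\Set P_{ov}\to[0,1]$, where $v$ may differ between functions. With probability at least
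\[
1-2(n+q)\exp\Big(-\frac{\eta^2N}{8n\gamma}\Big),
\]
we have $|\tilde Z_{ov}-Z_{ov}|\le\eta Z_{ov}$ for every $v$, and $|\tilde\omega(f)-\omega(f)|\le\eta Z_{ov}$ for each of the $q$ functions.
\end{thm}
\begin{proof}
We may ignore nodes that cannot be reached from $o$. Extend $f$ by zero to all acyclic paths from $o$, and let $1_v$ be the indicator of $\Set P_{ov}$. For an acyclic path $i$ from $o$, put
\[
\phi_f(i)=\sum_{i'}\frac{\omega_{i'}}{\omega_i}f(i'),
\]
where $i'$ ranges over the acyclic paths that begin with $i$, including $i$ itself. Let $\nu_k(\cdot)$ and $\sigma_k(\cdot)$ denote sums, with sample weights, over the candidates and over the stored paths of round $k$, and set $\nu_n=0$. Grouping the paths $i'\neq i$ by their first link after $i$ shows that $\sigma_k(\phi_f)=\sigma_k(f)+\nu_{k+1}(\phi_f)$. We can therefore define
\begin{equation}\label{eq:mart}
M_k(f)=\sum_{j<k}\sigma_j(f)+\sigma_k(\phi_f)=\sum_{j\le k}\sigma_j(f)+\nu_{k+1}(\phi_f).
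\end{equation}
Then $M_0(f)=\omega(f)$, $M_{n-1}(f)=\tilde\omega(f)$, and $M_k(f)-M_{k-1}(f)=\sigma_k(\phi_f)-\nu_k(\phi_f)$.

A draw of path $i$ at node $u$ in round $k$ contributes $X=z_{ku}\phi_f(i)/N$ to $\sigma_k(\phi_f)$. Given the earlier rounds, the draws of round $k$ are independent and their means sum to $\nu_k(\phi_f)$. Hence $M_k(f)$ is a martingale, which proves the first claim.

Call round $k$ \emph{regular} if $M_j(1_u)\le2Z_{ou}$ for all nodes $u$ and all $j<k$. This is determined before the round begins. Suppose that round $k$ is regular and $0\le f\le1_v$. By the second form in \eqref{eq:mart},
\[
z_{ku}\le\nu_k(\phi_{1_u})\le M_{k-1}(1_u)\le2Z_{ou},\qquad \nu_k(\phi_f)\le M_{k-1}(1_v)\le2Z_{ov}.
\]
If $i$ ends at $u$, every continuation of $i$ to $v$ lies in $\Set P_{uv}$, so $\phi_f(i)\le Z_{uv}$. Lemma~\ref{lem:splice} now gives
\[
0\le X\le\frac{2Z_{ou}Z_{uv}}N\le\frac{2\gamma Z_{ov}}N=:R.
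\]
The conditional variance of $X$ is at most $R$ times its conditional mean. The variances in the round therefore sum to at most $R\,\nu_k(\phi_f)\le2RZ_{ov}$.

Let $S_j(f)$ be the sum of the centered contributions of the first $j$ draws, counting only draws in regular rounds. Apply \eqref{eq:freedman} with $V=2(n-1)RZ_{ov}$ and $x=\eta Z_{ov}$. Since $2(V+Rx)\le4nRZ_{ov}=8n\gamma Z_{ov}^2/N$, the probability that $|S_j(f)|$ ever reaches $\eta Z_{ov}$ is at most $2\exp(-\eta^2N/(8n\gamma))$.

Take a union bound over the $q$ given functions and the functions $1_v$. Outside the exceptional event, if rounds $1,\dots,k$ are regular, then $M_k(1_v)\le(1+\eta)Z_{ov}\le2Z_{ov}$ for all $v$, so round $k+1$ is regular. Round $1$ is regular, so all rounds are. The final value of $S_j(f)$ is then $\tilde\omega(f)-\omega(f)$, and the theorem follows.
\end{proof}

When the link weights $e^{-\theta t_l}$ are rational, all sample weights are rationals of polynomial length. Theorem~\ref{thm:load} then gives a fully polynomial randomized approximation scheme for $Z_{ov}$, in the usual bit model, on any class of networks with polynomially bounded $\beta$.

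\subsection{Comparing two cost vectors}\label{subsec:accurate}

An equilibrium algorithm multiplies errors in link flows by differences in link costs, which can be very large. We therefore need a guarantee that is independent of the scale of these differences. A \emph{loading} at $\bt$ means one run of \texttt{Load} from every node.

\begin{dfn}
A loading at $\bt$ is $\eta$-accurate toward $\bt'$ if, whenever $\Set P_{uv}\ne\emptyset$,
\begin{align}
|\ln\tilde Z_{uv}-\ln Z_{uv}(\bt)|\le\eta,\qquad\|\tilde{\mb x}_{uv}-\mb x_{uv}(\bt)\|_\infty&\le\eta,\label{eq:accA}\\
\ln Z_{uv}(\bt)-\ln Z_{uv}(\bt')+\theta\,\tilde{\mb x}_{uv}^\top(\bt-\bt')&\le\eta.\label{eq:accB}
\end{align}
\end{dfn}

An exact loading satisfies \eqref{eq:accB} with $\eta=0$, by convexity. Averaging \eqref{eq:accB} over the demand gives
\begin{equation}\label{eq:accC}
\zeta(\bt)-\zeta(\bt')+\frac\theta d\,\tilde{\mb y}^\top(\bt-\bt')\le\eta.
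\end{equation}
The vector $\bt'$ is used only in the analysis and need not be known.

\begin{lem}\label{lem:accurate}
Fix $\bt$, $\bt'$, $\bar\beta\ge\beta(\bt)$ and $\eta,\delta\in(0,1)$. Put $\Lambda=\ln(8n^2/(\eta\delta))$ and
\[
N(\bar\beta,\eta,\delta)=\Big\lceil512\,n^2\bar\beta\,(1+\Lambda)^2\eta^{-2}\ln\frac{4n^2(m+2)}\delta\Big\rceil.
\]
A loading at $\bt$ with this sample size is $\eta$-accurate toward $\bt'$ with probability at least $1-\delta$.
\end{lem}
\begin{proof}
On each non-empty $\Set P_{uv}$, let $r(i)=p_i(\bt')/p_i(\bt)$ and $\bar r=\min(r,1+\Lambda)$. Then $p(r)=1$, and the left side of \eqref{eq:accB} equals $\tilde p(\ln r)$.

Apply Theorem~\ref{thm:load} at each origin with accuracy $\eta'=\eta/(8(1+\Lambda))$. For each destination, use the $m$ link indicators and the function $\bar r/(1+\Lambda)$. Since $\gamma\le n\bar\beta$ and $n+q\le n(m+2)$, the total failure probability is at most $\delta/2$. If nothing fails, then $|\tilde Z_{uv}/Z_{uv}-1|\le\eta'$, and each of these functions satisfies
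\[
|\tilde p(f)-p(f)|\le\frac{2\eta'}{1-\eta'}\le4\eta'.
\]
This gives \eqref{eq:accA}, as well as $\tilde p(\bar r)\le1+\eta/2$.

The expectation of $\tilde\omega(r)$ is $Z_{uv}$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\tilde\omega(r)\le2n^2Z_{uv}/\delta$ for all pairs. Together with $\tilde Z_{uv}\ge Z_{uv}/2$, this gives $\tilde p(r)\le4n^2/\delta$.

Finally, $1+\ln r\le\bar r+e^{-\Lambda}r$. For $r\le1+\Lambda$ this follows from $1+\ln r\le r$, and for larger $r$ from $\ln r-\Lambda\le e^{-\Lambda}r$. Hence $\tilde p(\ln r)\le\eta/2+4n^2e^{-\Lambda}/\delta=\eta$.
\end{proof}

\section{Convergence analysis of MSA over all acyclic paths}\label{sec:msa}

The simplest use of \texttt{Load} is in place of Dial's algorithm in link-based MSA. Start from $\mb a^1=\mb0$. In iteration $k$, compute a new loading $\tilde{\mb y}^k$ at $\bt^k=\mathcal T(\mb a^k)$, and set
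\[
\mb a^{k+1}=\Big(1-\frac1k\Big)\mb a^k+\frac1k\,\tilde{\mb y}^k.
\]
Congestion only raises costs, so $\beta(\bt^k)$ never exceeds its free-flow value $\beta_0=\beta(\mathcal T(\mb0))$. The proof below uses the potential function that comes from viewing such iterations as mirror descent on a dual problem \citep{bach2015}.

\begin{thm}[Error bound for MSA]\label{thm:msa}
Suppose that every $\tau_l$ is $L$-Lipschitz, and let $\eta,\delta\in(0,1)$. Run $K$ iterations with sample size $N(\beta_0,\eta,\delta/K)$. With probability at least $1-\delta$,
\[
\frac{\|\mb a^{K+1}-\hat{\mb a}\|_\infty}d\le\eta+\sqrt{\frac\eta2+\frac{n\theta Ld\,(1+\ln K)}{2K}}.
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:accurate}, with probability at least $1-\delta$ all $K$ loadings are $\eta$-accurate toward $\hat\bt$. Subtracting \eqref{eq:kappa} from \eqref{eq:accC} then gives
\[
\frac\theta d(\bt^k-\hat\bt)^\top(\tilde{\mb y}^k-\hat{\mb a})\le\eta-\kappa(\bt^k).
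\]
Let $V_k=\frac\theta d\sum_l\int_{\hat a_l}^{a_l^k}(\tau_l(x)-\hat t_l)\,\mathrm dx$. Monotonicity gives $0\le V_k\le\frac\theta d(\bt^k-\hat\bt)^\top(\mb a^k-\hat{\mb a})$. The vectors $\tilde{\mb y}^k$ and $\mb a^k$ have entries in $[0,d]$ that sum to at most $nd$, so $\|\tilde{\mb y}^k-\mb a^k\|_2^2\le2nd^2$. By the Lipschitz condition,
\[
V_{k+1}\le V_k+\frac\theta{dk}(\bt^k-\hat\bt)^\top(\tilde{\mb y}^k-\mb a^k)+\frac{n\theta Ld}{k^2}
\le\Big(1-\frac1k\Big)V_k+\frac{\eta-\kappa(\bt^k)}k+\frac{n\theta Ld}{k^2}.
\]
Multiplying by $k$ and summing yields $\sum_{k\le K}\kappa(\bt^k)\le K\eta+n\theta Ld(1+\ln K)$. Now $\mb a^{K+1}$ is the average of the $\tilde{\mb y}^k$, and $\|\tilde{\mb y}^k-\mb y(\bt^k)\|_\infty\le\eta d$ by \eqref{eq:accA}. The result follows from \eqref{eq:pinsker} and the concavity of the square root.
\end{proof}

This bound is not polynomial in the length of the input, since it grows with $\theta Ld$. It also uses $\beta_0$, which can be exponentially larger than $\beta(\hat\bt)$. The next section removes both weaknesses.

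\section{A polynomial-time method for logit-based SUE}\label{sec:poly}

We minimize the dual of Fisk's objective \citep{daganzo1982}, scaled as
\[
\psi(\bt)=\zeta(\bt)+\frac\theta d\sum_l\max_{0\le a\le d}\Big(t_la-\int_0^a\tau_l(x)\,\mathrm dx\Big).
\]
This function is convex. Let $\mb a(\bt)$ be a vector of maximizers, found by inverting the cost functions. It is a subgradient of the sum over links at $\bt$. Similarly, $\hat{\mb a}$ is a subgradient of that sum at $\hat\bt$, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:gap}
\psi(\bt)-\psi(\hat\bt)\ge\kappa(\bt)\ge0.
\end{equation}

The obstacle is that we can estimate $\psi$ only where $\beta$ is small, and $\beta$ is itself unknown. Section~\ref{subsec:test} gives a test that either certifies a small value of $\beta$ or returns a cutting plane. Section~\ref{subsec:search} uses the test to minimize $\psi$ while gradually raising the allowed value of $\beta$. For $\epsilon,\delta\in(0,1)$, we fix
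\[
\eta=\frac{\epsilon^2}{32m},\quad\lambda=\frac\eta{2m\theta T},\quad J=\lceil2n\ln n\rceil,\quad K=\Big\lceil2m(m+1)\ln\frac m\lambda\Big\rceil,\quad\delta'=\frac\delta{(m+2)K(J+1)}.
\]

\subsection{Testing a cost vector}\label{subsec:test}

Algorithm~\ref{alg:test} adds a surcharge to every link, large enough to force $\beta=1$, and removes it in small steps. Each loading certifies that the sample size is sufficient for the next. A similar self-testing idea appears in \citet{randall2000}.

\begin{algorithm}[ht]
\caption{Testing a cost vector (\texttt{Test})}\label{alg:test}
\begin{algorithmic}[1]
\State \textbf{Input:} link costs $\bt\ge\mb0$, level $b\ge0$
\For{$j=J,J-1,\dots,0$}
\State Compute a loading at $\bt^{(j)}=\bt+\frac j{2n\theta}\mb1$ with sample size $N(e^{b+3},\eta,\delta')$.
\If{$\tilde Z_{uv}\tilde Z_{vu}>e^{b+1}$ for some $u,v$}
\State \textbf{Return:} ``rejected'' and $\mb g=-\theta(\tilde{\mb x}_{uv}+\tilde{\mb x}_{vu})$
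\EndIf
\EndFor
\State Using the last loading, let $\tilde\psi$ be $\psi(\bt)$ with each $Z_{uv}$ replaced by $\tilde Z_{uv}$.
\State \textbf{Return:} ``accepted,'' $\tilde\psi$, the last loading, and $\mb g=\frac\theta d(\mb a(\bt)-\tilde{\mb y})$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:test}
Fix $\bt'$ with $\ln\beta(\bt')\le b$. The output of \texttt{Test} always satisfies $\|\mb g\|_\infty\le2\theta$. With probability at least $1-(J+1)\delta'$, it also has the following properties.
\begin{enumerate}
\item If $\bt$ is rejected, then $\mb g^\top(\bt-\bt')>\eta$.
\item If $\bt$ is accepted, then $\mb g^\top(\bt-\bt')\ge\psi(\bt)-\psi(\bt')-\eta$, and
\begin{equation}\label{eq:accepted}
\ln\beta(\bt)\le b+2,\qquad|\tilde\psi-\psi(\bt)|\le\eta,\qquad\|\tilde{\mb y}-\mb y(\bt)\|_\infty\le\eta d.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
The bound on $\mb g$ is immediate. By Proposition~\ref{prp:small}, $\beta(\bt^{(J)})=1$. If the loading at $\bt^{(j)}$ is $\eta$-accurate and causes no rejection, then $\ln\beta(\bt^{(j)})\le b+1+2\eta\le b+2$. Lemma~\ref{lem:beta} then gives $\ln\beta(\bt^{(j-1)})\le b+3$. Thus Lemma~\ref{lem:accurate} applies to each loading as long as the earlier ones were accurate. With the stated probability, all computed loadings are $\eta$-accurate toward $\bt'$.

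Suppose that the pair $u,v$ causes rejection at step $j$. Adding \eqref{eq:accB} for $(u,v)$ and $(v,u)$ gives
\[
\mb g^\top(\bt^{(j)}-\bt')\ge(b+1-2\eta)-b-2\eta=1-4\eta>\eta.
\]
Since $\mb g\le\mb0$ and $\bt\le\bt^{(j)}$, the inequality remains true with $\bt$ in place of $\bt^{(j)}$.

If $\bt$ is accepted, then \eqref{eq:accepted} follows from \eqref{eq:accA} and the bound above for $j=0$. The remaining inequality is the sum of \eqref{eq:accC} and the subgradient inequality for $\mb a(\bt)$, multiplied by $\theta/d$.
\end{proof}

\subsection{Convergence analysis}\label{subsec:search}

We use the following fact \citep[Chapter~3]{gls1988}. Given an ellipsoid in $\mathbb R^m$ and a half-space whose boundary contains its center, $O(m^2)$ operations give a new ellipsoid that contains their intersection and has at most $e^{-1/(2(m+1))}$ times the volume.

The procedure $\texttt{Stage}(b)$ starts from the smallest ball containing $\Set T=[0,T]^m$ and makes $K$ such cuts. If the center $\bt$ lies outside $\Set T$, it cuts along a coordinate whose bound is violated. Otherwise it calls $\texttt{Test}(\bt,b)$ and keeps the half-space $\{\bt'':\mb g^\top(\bt''-\bt)\le0\}$, stopping early if $\mb g=\mb0$. It returns the accepted center with the smallest $\tilde\psi$, together with that value and its loading. If no center is accepted, it reports failure.

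\begin{lem}\label{lem:stage}
Fix $\bt'\in\Set T$ with $\ln\beta(\bt')\le b$. With probability at least $1-\delta/(m+2)$, $\texttt{Stage}(b)$ returns a point $\bt\in\Set T$ that satisfies \eqref{eq:accepted} and $\tilde\psi\le\psi(\bt')+3\eta$.
\end{lem}
\begin{proof}
With the stated probability, the conclusions of Lemma~\ref{lem:test} hold in all calls. Let $\Set Q=\bt'+\lambda(\Set T-\bt')\subseteq\Set T$. For $\bt''\in\Set Q$ and any $\mb g$ returned by \texttt{Test}, we have $|\mb g^\top(\bt''-\bt')|\le2\theta\lambda mT=\eta$.

Suppose that every tested center has $\mb g^\top(\bt-\bt')>\eta$. Then the procedure makes all $K$ cuts, and each keeps the whole of $\Set Q$. The first ball has volume at most $(\sqrt mT)^m$, so the last ellipsoid has volume at most $(\sqrt mT)^m(\lambda/m)^m$. This is less than the volume $(\lambda T)^m$ of $\Set Q$, a contradiction.

Hence some tested center has $\mb g^\top(\bt-\bt')\le\eta$. By Lemma~\ref{lem:test}, it is accepted and satisfies $\psi(\bt)\le\psi(\bt')+2\eta$. Its estimate is at most $\psi(\bt')+3\eta$, and the returned estimate is no larger.
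\end{proof}

Algorithm~\ref{alg:main} raises the level until doing so stops improving the objective. Convexity of $\ln\beta$ will show that this cannot happen too early.

\begin{algorithm}[ht]
\caption{SUE over all acyclic paths}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=0,1,\dots,m+1$}
\State $(\bt^k,\tilde\psi_k)\gets\texttt{Stage}(3k)$
\If{$k\ge1$ and $\tilde\psi_k\ge\tilde\psi_{k-1}-4\eta$}
\State \textbf{Return:} $\bt^{k-1}$ and its loading
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Computing SUE over all acyclic paths]\label{thm:main}
Consider any network, demands and cost functions as in Section~\ref{sec:background}, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops after
\[
\beta(\hat\bt)\,\epsilon^{-4}\operatorname{poly}\Big(m,\ \ln\frac{2\theta T}{\epsilon\delta}\Big)
\]
operations and returns link costs $\bt$ and an explicit feasible flow on acyclic paths, with link flows $\tilde{\mb y}$, such that
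\[
\|\mb h(\bt)-\hat{\mb h}\|_1\le\epsilon d\qquad\text{and}\qquad\|\tilde{\mb y}-\hat{\mb a}\|_\infty\le\epsilon d.
\]
\end{thm}
\begin{proof}
Let $\hat b=\ln\beta(\hat\bt)\le2m$. We apply Lemma~\ref{lem:stage} to stage $k$, conditionally on the earlier stages, with
\[
\bt'=\begin{cases}
\hat\bt&\text{if }3k\ge\hat b,\\
T\mb1&\text{if }3k<\hat b\text{ and }k=0,\\
\big(1-\frac1{2m}\big)\bt^{k-1}+\frac1{2m}\hat\bt&\text{if }3k<\hat b\text{ and }k\ge1.
\end{cases}
\]
Each choice lies in $\Set T$ and has $\ln\beta(\bt')\le3k$. In the second case this follows from Proposition~\ref{prp:small}. In the third, success of the previous stage gives $\ln\beta(\bt^{k-1})\le3k-1$, so convexity gives $\ln\beta(\bt')\le3k-1+\hat b/(2m)\le3k$. Thus, with probability at least $1-\delta$, all executed stages succeed. We assume this from now on.

We first bound the running time. If $3(k-1)\ge\hat b$, then $\tilde\psi_{k-1}\le\psi(\hat\bt)+3\eta$, while $\tilde\psi_k\ge\psi(\hat\bt)-\eta$. The algorithm therefore stops at some $k\le\lceil\hat b/3\rceil+1\le m+1$. Every level used satisfies $b\le\hat b+6$, so every sample size is at most $N(e^9\beta(\hat\bt),\eta,\delta')$. There are at most $(m+2)K(J+1)$ loadings, which gives the stated bound.

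For accuracy, let $k$ be the stopping index and let $G=\psi(\bt^{k-1})-\psi(\hat\bt)\geq0$. By convexity of $\psi$, the vector $\bt'$ of stage $k$ satisfies $\psi(\bt')\le\psi(\bt^{k-1})-G/(2m)$ in both the first and the third case. Hence
\[
\tilde\psi_{k-1}-4\eta\le\tilde\psi_k\le\psi(\bt')+3\eta\le\tilde\psi_{k-1}+4\eta-\frac G{2m}.
\]
It follows that $G\le16m\eta=\epsilon^2/2$. By \eqref{eq:gap} and \eqref{eq:pinsker}, the output $\bt=\bt^{k-1}$ has $\|\mb h(\bt)-\hat{\mb h}\|_1\le\epsilon d$ and $\|\mb y(\bt)-\hat{\mb a}\|_\infty\le\epsilon d/2$. Finally, $\|\tilde{\mb y}-\mb y(\bt)\|_\infty\le\eta d\le\epsilon d/2$ by \eqref{eq:accepted}.
\end{proof}

The first error bound is a sum over all acyclic paths. The $m$ numbers in $\bt$ therefore describe the whole equilibrium path flow, although that vector is too long to write down.

\section{Computational hardness}\label{sec:hard}

We now show that Theorem~\ref{thm:main} reaches the limit of tractability in several respects. An algorithm \emph{approximates SUE} if, given $\epsilon$, it finds every equilibrium link flow to within $\epsilon d$ with probability at least $3/4$. All our hard instances have one OD pair, unit demand and constant link costs, so the difficulty lies in the loading alone. The lower bounds concern ordinary randomized computation.

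\subsection{A sharp threshold in the dispersion parameter}

A network is \emph{two-way} if the reverse of each link is also a link, and we call such a pair of links an edge. We consider two families $\Set F$ of two-way networks. In the first, each node has at most $\Delta\ge3$ neighbors, and we put $\alpha_c=\ln(\Delta-1)$. The second consists of the finite subgraphs of the square lattice, and we put $\alpha_c=\ln\mu$. Below $\alpha_c$, both families contain subnetworks that behave like an edge of very large weight.

\begin{lem}\label{lem:amplify}
Fix $0\le\alpha<\alpha_c$ and give every link weight $e^{-\alpha}$. In time polynomial in $k$, one can construct a two-way network $H_k$ with terminals $a,a'$ of degree one and $Z_{aa'}=Z_{a'a}\ge2^k$. Replacing every edge of a member of $\Set F$ by a copy of $H_k$ gives a member of $\Set F$.
\end{lem}
\begin{proof}
Consider the first family, and let $\ell\ge2$. Replace each node of the complete graph on $\Delta+1$ nodes by $3\ell^2$ copies. Replace each edge by an independent uniformly random perfect matching between the corresponding copies. The result is a $\Delta$-regular graph with $O(\ell^2)$ edges.

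From a fixed node, the complete graph has at least $(\Delta-1)^\ell$ walks of length $\ell$ that never immediately reverse an edge. They lift to distinct walks from a fixed copy of that node. Reveal the matchings along one such walk. While the lifted walk is acyclic, its next edge has not been revealed. Its next node is therefore uniform among at least $3\ell^2-\ell$ nodes, of which at most $\ell$ have been visited. The walk fails to be acyclic with probability at most $\ell^2/(3\ell^2-\ell)\le1/2$.

Hence some outcome has at least $(\Delta-1)^\ell/2$ acyclic paths of length $\ell$, and $\Omega((\Delta-1)^\ell/\ell^4)$ of them share their first and last links. Delete all other edges at the two ends of these paths. Since $e^{-\alpha}(\Delta-1)>1$, the paths have total weight at least $2$ for some fixed $\ell$. Let $H_k$ consist of $k$ copies of this fixed graph in series. Its terminals have degree one, so substituting it for edges preserves the degree bound.

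Now consider the lattice. A \emph{bridge} is an acyclic lattice path from $(0,0)$ whose later nodes all have first coordinate in $(0,x]$, where $(x,y)$ is its last node. The number of bridges with $\ell$ links is $\mu^{\ell-o(\ell)}$ \citep{hammersley1962}. They have $O(\ell^2)$ possible endpoints, and $e^{-\alpha}\mu>1$. For some fixed $\ell$ and $(x,y)$, the bridges with $\ell$ links ending at $(x,y)$ therefore have total weight at least $2$.

Concatenate $2j$ such bridges, reflecting every second one in the horizontal axis. This gives distinct acyclic paths from $(0,0)$ to $(2jx,0)$ inside $[0,2jx]\times[-2\ell,2\ell]$, with total weight at least $4^j$. Let $H_k$ be this rectangle with a horizontal path of $2\ell+1$ edges leading outward from each of these two points. Its terminals are the outer ends, and $Z_{aa'}\ge e^{-\alpha(4\ell+2)}4^j\ge2^k$ for some $j=O(k)$. Scale a lattice subgraph by $2jx+4\ell+2$, and lay a copy of $H_k$ along each edge. The attached paths are longer than the half-width $2\ell$ of the rectangles, so the copies meet only at terminals.
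\end{proof}

\begin{thm}[Sharp threshold]\label{thm:threshold}
Let $\Set F$ be either family, and fix $\alpha\ge0$.
\begin{enumerate}
\item Suppose that $\alpha>\alpha_c$, or that $\alpha=\alpha_c$ and $\Set F$ is the bounded-degree family. On networks in $\Set F$ with $\theta\tau_l(0)\ge\alpha$ for all $l$, SUE can be approximated with a number of operations polynomial in $m$, $1/\epsilon$ and $\ln(2\theta T)$.
\item Suppose that $\alpha<\alpha_c$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm approximates SUE in time polynomial in $m$ and $1/\epsilon$ on networks in $\Set F$ with $\theta\tau_l\equiv\alpha$ for all $l$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Proposition~\ref{prp:small} and Theorem~\ref{thm:main}, since $\hat\bt\ge\mathcal T(\mb0)$.

For part 2, the Hamiltonian circuit problem is NP-complete on graphs of degree three \citep{garey1976} and on subgraphs of the square lattice \citep{itai1982}. Let $G$ be such a graph, with $n_G\ge3$ nodes and $m_G$ edges. It suffices to decide, for each edge $uv$, whether $G$ has a Hamiltonian path from $u$ to $v$.

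Replace every edge by $H_k$, with $k=\lceil m_G+\log_2(8n_G)\rceil$, and send one unit of demand from $u$ to $v$. An acyclic path that enters a copy of $H_k$ must leave it through the other terminal. It thus follows an acyclic path of $G$. Those that follow a given path of $G$ with $j$ edges have total weight $Z_{aa'}^j$. The expected value $E$ of $j$ is the total flow on the $2m_G$ links that leave nodes of $G$.

If there is no Hamiltonian path, then $E\le n_G-2$. If there is one, the at most $2^{m_G}$ shorter paths of $G$ have total probability at most $2^{m_G}/Z_{aa'}\le1/(8n_G)$, so $E\ge n_G-9/8$. Approximating SUE with $\epsilon=1/(8m_G)$ determines $E$ to within $1/4$, which separates the two cases. Repetition makes the error probability small enough to cover all edges $uv$. A polynomial algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$.
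\end{proof}

\subsection{Dependence on the accuracy and the round-trip factor}

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT formulas with $k$ clauses in time $2^{o(k)}$ \citep[see][]{ipz2001}.

\begin{thm}[Lower bounds in $\epsilon$ and $\beta$]\label{thm:eth}
Under the randomized exponential time hypothesis, SUE cannot be approximated
\begin{enumerate}
\item in time $\operatorname{poly}(m)\,\epsilon^{-o(1)}$, even when $\rho\le1/2$;
\item in time $\operatorname{poly}(m)\,\beta(\hat\bt)^{o(1)}$, even when $\epsilon=1/3$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be approximated in time $\operatorname{poly}(m,\ln(1/\epsilon))$, even when $\rho\le1/2$.
\end{thm}
\begin{proof}
Given a formula with $k$ clauses, \citet{fortune1980} construct a directed graph with distinct nodes $u_1,v_1,u_2,v_2$. It has node-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ exactly when the formula is satisfiable. The construction uses one subgraph of fixed size per occurrence of a literal, so it has $O(k)$ links.

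Delete the links leaving $v_1$, add the link $l^*=(v_1,u_2)$, and add $(u_1,v_2)$ if it is absent. Let $M=O(k)$ be the number of links. Some path in $\Set P_{u_1v_2}$ uses $l^*$ exactly when the formula is satisfiable. Send one unit of demand from $u_1$ to $v_2$. Take $\theta=\ln2$, and give cost $j$ to each link that leaves a node of out-degree $j$. The row sums of $\mb W$ are $j2^{-j}\le1/2$, so $\rho\le1/2$ and $Z_{u_1v_2}\le1$. Every acyclic path has weight at least $2^{-M}$.

The flow on $l^*$ is thus zero if the formula is unsatisfiable, and at least $2^{-M}$ otherwise. Taking $\epsilon=2^{-M-2}$ proves part 1 and the last statement.

For part 2, insert $M+3$ stages between $l^*$ and $u_2$, each offering two routes of zero cost. This multiplies the total weight of the paths through $l^*$ by $2^{M+3}$. The flow on $l^*$ is now either zero or at least $8/9$, so $\epsilon=1/3$ suffices. The network has $O(k)$ links, and $\beta=2^{O(k)}$ by Lemma~\ref{lem:beta}.
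\end{proof}

The methods of \citet{bagchi2026} gain digits of accuracy at a linear or quadratic rate on a listed path set. Theorem~\ref{thm:eth} shows that, over all acyclic paths, the cost per digit cannot be polynomial in the network size unless $\mathrm{NP}=\mathrm{RP}$. This holds even without congestion.

\section{Conclusion}\label{sec:conc}

We showed that logit SUE over all acyclic paths can be approximated in polynomial time whenever the round-trip factor at equilibrium is polynomially bounded. This covers all networks on which the sum over walks converges at equilibrium, and more generally all networks on which expected perceived round-trip costs are non-negative. For bounded-degree networks and for street grids, the algorithm is polynomial on one side of a critical value of the scaled link cost, and the problem is NP-hard on the other.

Three questions remain. First, our sample sizes are worst-case bounds, and experiments are needed to learn how many samples \texttt{Load} requires on road networks. Second, we do not know whether randomness is necessary, or how the problem behaves on grids exactly at the threshold. Third, the multinomial logit model ignores correlation between overlapping paths. Theorem~\ref{thm:load} allows paths to be reweighted by any bounded function, which may help in treating models that correct for overlap.

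\begin{thebibliography}{99}\small
\bibitem[Akamatsu(1996)]{akamatsu1996} Akamatsu, T. (1996). Cyclic flows, Markov process and stochastic traffic assignment. \emph{Transportation Research Part B} 30, 369--386.
\bibitem[Arenas et~al.(2021)]{arenas2021} Arenas, M., Croquevielle, L.~A., Jayaram, R., and Riveros, C. (2021). \#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. \emph{Journal of the ACM} 68(6).
\bibitem[Bach(2015)]{bach2015} Bach, F. (2015). Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization} 25, 115--129.
\bibitem[Bagchi and Boyles(2026)]{bagchi2026} Bagchi, D., and Boyles, S.~D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.
\bibitem[Baillon and Cominetti(2008)]{baillon2008} Baillon, J.-B., and Cominetti, R. (2008). Markovian traffic equilibrium. \emph{Mathematical Programming} 111, 33--56.
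\bibitem[Bell(1995)]{bell1995} Bell, M.~G.~H. (1995). Alternatives to Dial's logit assignment algorithm. \emph{Transportation Research Part B} 29, 287--295.
\bibitem[Chen(1992)]{chen1992} Chen, P.~C. (1992). Heuristic sampling: A method for predicting the performance of tree searching programs. \emph{SIAM Journal on Computing} 21, 295--315.
\bibitem[Daganzo(1982)]{daganzo1982} Daganzo, C.~F. (1982). Unconstrained extremal formulation of some transportation equilibrium problems. \emph{Transportation Science} 16, 332--360.
\bibitem[Daganzo and Sheffi(1977)]{daganzo1977} Daganzo, C.~F., and Sheffi, Y. (1977). On stochastic models of traffic assignment. \emph{Transportation Science} 11, 253--274.
\bibitem[Damberg et~al.(1996)]{damberg1996} Damberg, O., Lundgren, J.~T., and Patriksson, M. (1996). An algorithm for the stochastic user equilibrium problem. \emph{Transportation Research Part B} 30, 115--131.
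\bibitem[Del~Moral(2004)]{delmoral2004} Del~Moral, P. (2004). \emph{Feynman-Kac Formulae}. Springer.
\bibitem[Dial(1971)]{dial1971} Dial, R.~B. (1971). A probabilistic multipath traffic assignment model which obviates path enumeration. \emph{Transportation Research} 5, 83--111.
\bibitem[Fisk(1980)]{fisk1980} Fisk, C. (1980). Some developments in equilibrium traffic assignment. \emph{Transportation Research Part B} 14, 243--255.
\bibitem[Fl\"otter\"od and Bierlaire(2013)]{flotterod2013} Fl\"otter\"od, G., and Bierlaire, M. (2013). Metropolis-Hastings sampling of paths. \emph{Transportation Research Part B} 48, 53--66.
\bibitem[Fortune et~al.(1980)]{fortune1980} Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science} 10, 111--121.
\bibitem[Fosgerau et~al.(2013)]{fosgerau2013} Fosgerau, M., Frejinger, E., and Karlstr\"om, A. (2013). A link based network route choice model with unrestricted choice set. \emph{Transportation Research Part B} 56, 70--80.
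\bibitem[Freedman(1975)]{freedman1975} Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.
\bibitem[Garey et~al.(1976)]{garey1976} Garey, M.~R., Johnson, D.~S., and Tarjan, R.~E. (1976). The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM Journal on Computing} 5, 704--714.
\bibitem[Grassberger(1997)]{grassberger1997} Grassberger, P. (1997). Pruned-enriched Rosenbluth method: Simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Physical Review E} 56, 3682--3693.
\bibitem[Gr\"otschel et~al.(1988)]{gls1988} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Hammersley and Welsh(1962)]{hammersley1962} Hammersley, J.~M., and Welsh, D.~J.~A. (1962). Further results on the rate of convergence to the connective constant of the hypercubical lattice. \emph{Quarterly Journal of Mathematics} 13, 108--110.
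\bibitem[Impagliazzo et~al.(2001)]{ipz2001} Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 512--530.
\bibitem[Itai et~al.(1982)]{itai1982} Itai, A., Papadimitriou, C.~H., and Szwarcfiter, J.~L. (1982). Hamilton paths in grid graphs. \emph{SIAM Journal on Computing} 11, 676--686.
\bibitem[Jerrum et~al.(1986)]{jerrum1986} Jerrum, M.~R., Valiant, L.~G., and Vazirani, V.~V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} 43, 169--188.
\bibitem[Li et~al.(2026)]{li2026} Li, Y., Chen, S., and Jin, Y. (2026). DiLLSUE: A differentiable GPU solver for link-based logit stochastic user equilibrium. arXiv:2607.17344.
\bibitem[Madras and Slade(1993)]{madras1993} Madras, N., and Slade, G. (1993). \emph{The Self-Avoiding Walk}. Birkh\"auser.
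\bibitem[Nagae(2026)]{nagae2026} Nagae, T. (2026). A link-based algorithm for stochastic user equilibrium with bounded choice and local detour threshold. arXiv:2610.29151.
\bibitem[Nesterov(2007)]{nesterov2007} Nesterov, Y. (2007). Characteristic functions of directed graphs and applications to stochastic equilibrium problems. \emph{Optimization and Engineering} 8, 193--214.
\bibitem[Pegden and Sevekari(2023)]{pegden2023} Pegden, W., and Sevekari, A. (2023). Direct sampling of short paths for contiguous partitioning. arXiv:2307.05042.
\bibitem[Randall and Sinclair(2000)]{randall2000} Randall, D., and Sinclair, A. (2000). Self-testing algorithms for self-avoiding walks. \emph{Journal of Mathematical Physics} 41, 1570--1584.
\bibitem[Roberts and Kroese(2007)]{roberts2007} Roberts, B., and Kroese, D.~P. (2007). Estimating the number of $s$-$t$ paths in a graph. \emph{Journal of Graph Algorithms and Applications} 11, 195--214.
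\bibitem[Sheffi and Powell(1982)]{sheffi1982} Sheffi, Y., and Powell, W.~B. (1982). An algorithm for the equilibrium assignment problem with random link times. \emph{Networks} 12, 191--207.
\bibitem[Sly(2010)]{sly2010} Sly, A. (2010). Computational transition at the uniqueness threshold. \emph{Proceedings of FOCS}, 287--296.
\bibitem[Valiant(1979)]{valiant1979} Valiant, L.~G. (1979). The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing} 8, 410--421.
\bibitem[Weitz(2006)]{weitz2006} Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{Proceedings of STOC}, 140--149.
\end{thebibliography}

\appendix
\section{Worked example on a two-corridor network}\label{app:example}

This example shows that the usual replacements for the acyclic path set can misplace almost all demand, even when $\beta=1$. Take $\theta=1$, constant link costs, and one OD pair joined by two separate corridors. Put $\xi=(1+e^{-2})^{k/2}$.

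Corridor A has $k$ stages in series. Each stage offers a direct link of cost $1$ and a detour made of a link of cost $2$ followed by a link of cost $1$. The corridor has total weight $e^{-k}\xi^2$, and each of its paths has weight at most $e^{-k}$.

Corridor B is a single path with $k$ intermediate nodes and total cost $k-\ln\xi$, divided equally among its links. It is the shortest path and has weight $e^{-k}\xi$. Each of its intermediate nodes has a two-way side street, of cost $1$ in each direction, that leads nowhere else. These side streets are the only cycles, so $\rho=e^{-1}$ and $\beta=1$.

Over all acyclic paths, the share of corridor B is $1/(1+\xi)$. A list of $q$ acyclic paths that contains the shortest path gives it a share of at least $\xi/(\xi+q)$. Dial's method excludes every detour, since its second link leads back toward the origin, and gives B a share of at least $\xi/(\xi+1)$. Allowing all walks multiplies the weight of B by $(1-e^{-2})^{-k}\ge\xi^2$, which again gives it a share of at least $\xi/(\xi+1)$.

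For $k=100$, we have $\xi\approx570$. The true share of corridor B is below $0.2\%$. It exceeds $96\%$ with the 20 shortest paths, and $99.8\%$ with Dial's paths or with all walks.

\end{document}
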